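\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ps}{p^{\mathcal{S}}}
\newcommand{\pt}{p^{\mathcal{T}}}

\title{A Short Proof of the Optimal Transport Limit for\\
Regularized Distribution Matching Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized Distribution Matching Distillation (RDMD) trains a one-step
translation map by adding a transport cost to a diffusion-based matching
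loss. Its main guarantee, due to Rakitin, Shchekotov and Vetrov, is that
optimal generators exist and converge in probability to the optimal
transport map as the regularization vanishes. We give a short proof that
uses no transport plans and no stability or regularity theory of optimal
maps. Existence and convergence both follow from one averaging inequality
for monotone maps. The argument needs weaker assumptions and gives
convergence almost everywhere and in $L^2$.
\end{abstract}

\section{Introduction}

Unpaired translation asks for a map that carries one distribution to another
while keeping each output related to its input. Distribution Matching
Distillation \citep{yin} provides a loss for the first requirement.
\citet{rdmd} address the second by adding the quadratic transport cost with a
small coefficient. Their main theorem says that the minimizers of this
objective, called RDMD, approach the optimal transport (OT) map.

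The difficulty in proving it is compactness: generators of bounded cost can
oscillate. The usual remedy is to replace each generator by the joint law of
its input and output, called a plan, and to take limits of plans. One must
then return to maps twice, to show that the limit is a generator and to show
that the generators themselves converge.

In this work, we take limits of the generators directly. Brenier's theorem
lets us restrict attention to monotone maps, and these cannot oscillate,
because their values are bounded by their local averages. Our contributions
are the following.
\begin{enumerate}
\item We derive both parts of the RDMD theorem from this observation, which
we prove in one paragraph (Lemma~\ref{lem:monotone}).
\item We obtain almost everywhere and $L^2$ convergence, with no assumption
on the target except a finite second moment.
\end{enumerate}

\section{Background}

\subsection{Distribution matching}

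Let $\ps$ and $\pt$ be the source and target distributions on $\R^d$. A
\emph{generator} is a Borel map $G:\R^d\to\R^d$, and $p^G$ is the law of
$G(x)$ for $x\sim\ps$. The forward diffusion turns a distribution $p$ into
$p_t=p*\mathcal{N}(0,\sigma_t^2I)$ at time $t\in[0,T]$, where $T>0$. Given
weights $\omega_t$, the matching loss is
\begin{equation}
K(G)=\int_0^T\omega_t\,\KL\big(p^G_t\,\|\,\pt_t\big)\,\mathrm{d}t\in[0,\infty].
\end{equation}
It depends on $G$ only through $p^G$.

\subsection{Optimal transport}

Let $H=L^2(\ps;\R^d)$ be the Hilbert space of square-integrable generators.
The quadratic transport cost is the squared distance to the identity:
\begin{equation}
C(G)=\E_{\ps(x)}\|G(x)-x\|^2=\|G-\id\|_H^2.
\end{equation}
The OT map $G^*$ minimizes $C$ subject to $p^G=\pt$.

\section{Methodology}

\subsection{The regularized objective}

RDMD minimizes $K+\lambda C$ with $\lambda>0$. Setting $\alpha=1/\lambda$, we
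may equivalently minimize
\begin{equation}
\loss^\alpha(G)=\alpha K(G)+C(G).
\end{equation}

\begin{theorem}[{\citealp[Theorems 3.1 and A.1]{rdmd}}]
\label{thm:informal}
Under the assumptions of Appendix~\ref{sec:assumptions}, each $\loss^\alpha$
has a minimizer $G^\alpha$, and $G^\alpha\to G^*$ in $\ps$-probability as
$\alpha\to\infty$.
\end{theorem}

Appendix~\ref{sec:theory} contains the complete proof, in the stronger form
of Theorem~\ref{thm:main}.

\subsection{Analysis of the approach}

A toy example shows the obstacle. Let $\ps=\pt$ be uniform on $(0,1)$ and let
$G_n(x)=nx \bmod 1$. These generators have $K(G_n)=0$ and bounded cost. Their
weak limit in $H$ is the constant $1/2$, which has the wrong output law.
Their plans converge to the uniform law on the square, which comes from no
generator.\footnote{The existence argument of \citet[Appendix A.5]{rdmd}
treats a limit of generator-based plans as generator-based. The example shows
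that this step needs a justification. For a minimizing sequence, Brenier's
theorem can supply one.}

Nondecreasing functions behave better. The value of such a function at $x$
lies between its averages over short intervals to the left and to the right
of $x$. Weak convergence controls these averages, so it controls the values
too. In $\R^d$ the same reasoning works with small balls touching $x$ in
place of the intervals. Once the generators converge pointwise, Fatou's lemma
lets us pass to the limit in the loss. Table~\ref{tab:compare} lists what
this saves.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.19\linewidth}p{0.43\linewidth}p{0.30\linewidth}@{}}
\toprule
Step & \citet{rdmd} & This paper\\
\midrule
Compactness & Donsker--Varadhan formula, exponential moments, Prokhorov's
theorem & Bounded cost means bounded norm in $H$\\[3pt]
Noised laws and cost in the limit & L\'evy's continuity theorem, Portmanteau
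theorem & Pointwise convergence, Fatou's lemma\\[3pt]
Limit $\alpha\to\infty$ & Iterated limit of the objectives & One comparison
with $G^*$\\[3pt]
Convergence of maps & Continuity of $G^*$ from Monge--Amp\`ere regularity,
then a test function & Averaging over a ball\\
\bottomrule
\end{tabular}
\caption{Comparison of the proofs. Both use Brenier's theorem and the lower
semi-continuity of KL.}
\label{tab:compare}
\end{table}

\section{Related work}

\textbf{Soft-constrained transport} is usually analyzed through limits of
measures. The closest work is that of \citet{rdmd}, whose proof adapts ideas
of \citet{liero}. A later paper on RDMD \citep{rdmd26} also announces the OT
approximation. We have seen only its abstract, so our comparison is with the
2024 text. \citet{baptista} study a plain KL penalty using plans. Like us,
they use the standard observation that a penalized minimizer is optimal for
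its own output law. \citet{saito} prove convergence of the optimal values and
output laws for a kernel penalty.

\textbf{Stability of optimal maps} offers another route to
Theorem~\ref{thm:informal}. One can minimize over output laws, using
Prokhorov's theorem and semi-continuity of the Wasserstein distance, show
that the optimal laws tend to $\pt$, and quote
\citet[Corollary 5.23]{villani09}. This moves the main step into the quoted
result, whose proof uses stability of optimal plans and Lusin's theorem.
Stability is also known in the almost everywhere sense \citep{zemel} and in
$L^2$ \citep[e.g.][Lemma 3.6]{conforti}. We use none of these results: a
single lemma serves for both existence and convergence.

\textbf{Monotone maps} have classical compactness properties, from Helly's
selection theorem on the line to the theory in $\R^d$ of \citet{alberti}.
Lemma~\ref{lem:monotone} is a form of this compactness, and we do not claim
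the fact as new. Our proof of it is an averaged version of the device
associated with \citet{minty}: test monotonicity at a nearby point, pass to
the limit, and shrink the displacement. \citet{dumont} also optimize a
divergence over gradients of convex functions in $H$, in order to build
gradient flows. Our contribution is to reduce the RDMD theorem to this
elementary argument.

\section{Discussion and limitations}

We have proved the RDMD theorem without leaving the space of generators. The
weaker assumptions cover targets on low-dimensional sets, as well as the
Gaussian toy problems of \citet{rdmd}, whose supports are unbounded. As in
the original theorem, the cost is quadratic, the minimum is taken over all
measurable maps, and no rate of convergence is given.

\begin{thebibliography}{99}\small

\bibitem[Alberti and Ambrosio(1999)]{alberti}
G.~Alberti and L.~Ambrosio. A geometrical approach to monotone functions in
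$\R^n$. \emph{Math. Z.}, 230:259--316, 1999.

\bibitem[Baptista et~al.(2025)]{baptista}
R.~Baptista, F.~Hoffmann, M.~V.~H. Nguyen, and B.~Zhang. Knothe--Rosenblatt
maps via soft-constrained optimal transport. arXiv:2511.04579, 2025.

\bibitem[Brenier(1991)]{brenier}
Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued
functions. \emph{Comm. Pure Appl. Math.}, 44:375--417, 1991.

\bibitem[Conforti et~al.(2024)]{conforti}
G.~Conforti, R.~C. Kraaij, L.~Tamanini, and D.~Tonon. Hamilton--Jacobi
equations for Wasserstein controlled gradient flows: existence of viscosity
solutions. arXiv:2401.02240, 2024.

\bibitem[Dumont et~al.(2026)]{dumont}
T.~Dumont, T.~Lacombe, and F.-X. Vialard. Learning Monge maps with
constrained drifting models. arXiv:2603.25182, 2026.

\bibitem[ICML(2026)]{rdmd26}
One-step optimal transport via regularized distribution matching
distillation. \emph{ICML}, 2026.
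\texttt{icml.cc/virtual/2026/poster/64688}.

\bibitem[Liero et~al.(2018)]{liero}
M.~Liero, A.~Mielke, and G.~Savar\'e. Optimal entropy-transport problems and
a new Hellinger--Kantorovich distance between positive measures.
\emph{Invent. Math.}, 211:969--1117, 2018.

\bibitem[Minty(1962)]{minty}
G.~J. Minty. Monotone (nonlinear) operators in Hilbert space.
\emph{Duke Math. J.}, 29:341--346, 1962.

\bibitem[Posner(1975)]{posner}
E.~C. Posner. Random coding strategies for minimum entropy.
\emph{IEEE Trans. Inform. Theory}, 21:388--391, 1975.

\bibitem[Rakitin et~al.(2024)]{rdmd}
D.~Rakitin, I.~Shchekotov, and D.~Vetrov. Regularized distribution matching
distillation for one-step unpaired image-to-image translation.
arXiv:2406.14762, 2024.

\bibitem[Saito and Nakano(2024)]{saito}
T.~Saito and Y.~Nakano. Solving Monge problem by Hilbert space embeddings of
probability measures. arXiv:2412.03478, 2024.

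\bibitem[Villani(2003)]{villani03}
C.~Villani. \emph{Topics in Optimal Transportation}. AMS, 2003.

\bibitem[Villani(2009)]{villani09}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Wang et~al.(2023)]{wang}
Z.~Wang, C.~Lu, Y.~Wang, F.~Bao, C.~Li, H.~Su, and J.~Zhu. ProlificDreamer:
High-fidelity and diverse text-to-3D generation with variational score
distillation. \emph{NeurIPS}, 2023.

\bibitem[Yin et~al.(2024)]{yin}
T.~Yin, M.~Gharbi, R.~Zhang, E.~Shechtman, F.~Durand, W.~T. Freeman, and
T.~Park. One-step diffusion with distribution matching distillation.
\emph{CVPR}, 2024.

\bibitem[Zemel and Panaretos(2019)]{zemel}
Y.~Zemel and V.~M. Panaretos. Fr\'echet means and Procrustes analysis in
Wasserstein space. \emph{Bernoulli}, 25:932--976, 2019.

\end{thebibliography}

\appendix
\section{Theory}
\label{sec:theory}

\subsection{Proof outline}

Both terms of the loss are lower semi-continuous under almost everywhere
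(a.e.) convergence. For monotone generators, weak convergence in $H$ implies
a.e.\ convergence. We apply these two facts to a minimizing sequence to get
existence, and then to a sequence of minimizers to identify its limit.

\subsection{Assumptions and theorem statement}
\label{sec:assumptions}

\begin{assumption}
\label{as:data}
Both $\ps$ and $\pt$ have finite second moments. The source $\ps$ is
concentrated on an open set $\X\subseteq\R^d$ and has a density that is
bounded away from zero on each compact subset of $\X$.
\end{assumption}

\begin{assumption}
\label{as:noise}
The weights $\omega_t\in(0,\infty)$ and noise levels $\sigma_t\in[0,\infty)$
are measurable in $t$.
\end{assumption}

These conditions follow from those of \citet{rdmd}, who take both densities
bounded above and below on bounded open sets, a convex target domain, bounded
positive weights, and continuous $\sigma_t$.

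By Assumption~\ref{as:data}, $\ps$ and Lebesgue measure have the same null
sets in $\X$, and elements of $H$ are locally integrable on $\X$. Also
$\id\in H$, so a family of generators of bounded cost is bounded in $H$.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:data} and~\ref{as:noise}, $\loss^\alpha$ attains
its minimum over all generators for every $\alpha>0$. If $\alpha_n\to\infty$
and $G^{\alpha_n}$ is any minimizer of $\loss^{\alpha_n}$, then
$G^{\alpha_n}\to G^*$ a.e., in probability, and in $L^2$ with respect to
$\ps$.
\end{theorem}

\subsection{Theoretical background}

\begin{definition}
A generator $G$ is \emph{monotone} if $\langle G(z)-G(x),z-x\rangle\ge0$ for
all $x,z$ in some subset of $\X$ of full measure.
\end{definition}

\begin{theorem}[{\citealp{brenier}; \citealp[Theorem 2.12]{villani03}}]
\label{thm:brenier}
Let $\ps$ and $q$ be distributions with finite second moments, and let $\ps$
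have a density. Among generators with $p^G=q$, the cost $C$ has an a.e.\
unique minimizer. It is a.e.\ the gradient of a convex function, and hence
monotone.
\end{theorem}

\begin{theorem}[\citealp{posner}]
\label{thm:kl}
If probability measures on $\R^d$ satisfy $p_n\to p$ and $q_n\to q$ in
distribution, then $\KL(p\,\|\,q)\le\liminf_n\KL(p_n\,\|\,q_n)$.
\end{theorem}

In particular, $\KL(p^G_t\,\|\,\pt_t)$ is a lower semi-continuous function of
$\sigma_t$, so the integrand of $K$ is measurable.

We also use two textbook facts. Every bounded sequence in a Hilbert space has
a weakly convergent subsequence; we write $\rightharpoonup$ for weak
convergence. If $G$ is locally integrable, almost every $x$ is a
\emph{Lebesgue point}: the average of $\|G(\cdot)-G(x)\|$ over the ball
$B(x,r)$ tends to zero as $r\to0$.

\subsection{Lower semi-continuity of the loss}

\begin{lemma}
\label{lem:lsc}
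If $G_n\to G$ a.e., then $C(G)\le\liminf_n C(G_n)$ and
$K(G)\le\liminf_n K(G_n)$.
\end{lemma}

\begin{proof}
The first claim is Fatou's lemma. For independent $x\sim\ps$ and
$\varepsilon\sim\mathcal{N}(0,I)$, we have
$G_n(x)+\sigma_t\varepsilon\to G(x)+\sigma_t\varepsilon$ almost surely, hence
in distribution. Apply Theorem~\ref{thm:kl} for each $t$, and then Fatou's
lemma in $t$.
\end{proof}

\begin{lemma}
\label{lem:monotone}
If the $G_n$ are monotone and $G_n\rightharpoonup G$ in $H$, then
$G_n\to G$ a.e.
\end{lemma}

\begin{proof}
Choose a set $A\subseteq\X$ of full measure on which all the $G_n$ are
monotone, and let $x\in A$ be a Lebesgue point of $G$. Fix a unit vector $e$
and let $u$ be uniform in $B(e,1)$, so that $\E u=e$ and $\|u\|\le2$. Take
$r>0$ so small that the closure of $B(x,2r)$ lies in $\X$. Almost surely
$x+ru\in A$, and then $\langle G_n(x+ru)-G_n(x),u\rangle\ge0$. Averaging over
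$u$ gives
\begin{equation}
\label{eq:average}
\langle G_n(x),e\rangle\le\E_u\langle G_n(x+ru),u\rangle.
\end{equation}
The right-hand side is a bounded linear functional of $G_n\in H$, since the
density of $x+ru$ is at most a constant times $\ps$. Letting $n\to\infty$ and
subtracting $\langle G(x),e\rangle$, we get
\[
\limsup_n\,\langle G_n(x)-G(x),e\rangle
\le\E_u\langle G(x+ru)-G(x),u\rangle
\le\frac{2}{|B(x,r)|}\int_{B(x,2r)}\|G(z)-G(x)\|\,\mathrm{d}z.
\]
The last expression tends to zero as $r\to0$, because $x$ is a Lebesgue
point. Taking for $e$ the coordinate vectors and their negatives, we conclude
that $G_n(x)\to G(x)$.
\end{proof}

\subsection{Existence of the minimizer}

\begin{proof}[Proof of Theorem~\ref{thm:main}, existence]
Since $K(G^*)=0$, we have $\inf\loss^\alpha\le C(G^*)<\infty$. A generator
$G$ of finite loss lies in $H$, so we can replace it by the monotone map of
Theorem~\ref{thm:brenier} with $q=p^G$. This preserves $K$ and strictly
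lowers $C$, unless the two maps agree a.e. Hence every minimizer is monotone,
and there is a minimizing sequence of monotone generators of bounded cost.

A subsequence converges weakly in $H$, and therefore a.e.\ by
Lemma~\ref{lem:monotone}. By Lemma~\ref{lem:lsc}, its limit is a minimizer.
\end{proof}

\subsection{Finish of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, convergence]
The minimizers $G_n=G^{\alpha_n}$ are monotone, and comparison with $G^*$
gives
\begin{equation}
\label{eq:compare}
\alpha_nK(G_n)+C(G_n)\le C(G^*).
\end{equation}
Thus $(G_n)$ is bounded in $H$ and $K(G_n)\to0$. Let $G$ be the weak limit of
any weakly convergent subsequence. Lemmas~\ref{lem:monotone}
and~\ref{lem:lsc} give $K(G)=0$ and $C(G)\le C(G^*)$.

As the weights are positive, $p^G_t=\pt_t$ for some $t$. Dividing the
characteristic functions of both sides by the Gaussian factor
$e^{-\sigma_t^2\|s\|^2/2}$ gives $p^G=\pt$
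\citep[cf.][Theorem 1]{wang}. Uniqueness in Theorem~\ref{thm:brenier} now
forces $G=G^*$.

The bounded sequence $(G_n)$ therefore has only one weak subsequential limit,
so $G_n\rightharpoonup G^*$. By Lemma~\ref{lem:monotone}, $G_n\to G^*$ a.e.,
and hence in probability. Finally, expanding the square and
using~\eqref{eq:compare},
\[
\|G_n-G^*\|_H^2
=C(G_n)-C(G^*)+2\langle G_n-G^*,\id-G^*\rangle_H
\le2\langle G_n-G^*,\id-G^*\rangle_H\longrightarrow0.\qedhere
\]
\end{proof}

\end{document}
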